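\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tp}{^\intercal}
\newcommand{\eps}{\epsilon}
\newcommand{\Dl}{\Delta_{\mathrm{loc}}}
\newcommand{\Vg}{V_{\mathrm{grad}}}
\newcommand{\Vd}{V_{\mathrm{det}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}

\title{\LARGE \bf The Price of an Uncertain Steady-State Gain\\ in Online Control Against Fixed Inputs}
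\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbar and Langbort control a stable linear system with $O(\sqrt T)$ regret against the best fixed input, using cost gradients and the exact steady-state gain. We determine how far this guarantee extends when the gain is only known to lie in a compact set $\cG$ of full-column-rank matrices and the inputs lie in a convex body. For policies that see only gradients, the minimax regret is $\Delta(\cG)T+o(T)$, where $\Delta(\cG)$ is an explicit convexity defect. The same holds for deterministic policies that also see the state, if the disturbances can be as large as the gain error. On the unit disk, a gain within $\eps$ of the identity costs exactly $\eps^2/2$ per step, whereas the original algorithm loses order $\eps$ with every constant step size. For randomized policies that see the state and face an oblivious adversary, a local version of the defect gives the minimax regret up to logarithms, provided enough state directions vanish at equilibrium. If the span of the steady states is a known proper subspace and the inputs form an $\ell_p$ ball of dimension at least two, with $p\ge2$, the minimax regret is $\tilde\Theta(T^{(2p-2)/(3p-2)})$. Curvature of the input set can thus give $\tilde O(\sqrt T)$ regret on an unknown plant with no curvature in the costs.
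\end{abstract}

\section{INTRODUCTION}

Online control methods are usually analyzed with an exact model, or with an estimate that is then treated as exact. In this paper, we ask what an inexact model must cost when the learner competes with the best fixed input, the benchmark of Hebbar and Langbort \cite{HL}. We make two contributions. First, we find the exact long-run price of model uncertainty for policies that, like theirs, use only gradients. Second, we prove lower and upper bounds for policies that may also identify the plant. In both cases the answer depends on the shape of the input set.

The learner drives the stable system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\cU,
\end{equation}
while an adversary supplies the disturbances $w_t$ and convex costs $f_t$. If $\{x_t^v\}$ is the trajectory under the constant input $v$, the regret is
\begin{equation}\label{eq:regret}
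\cR_u(T)\triangleq\sum_{t=1}^T f_t(x_t)-\min_{v\in\cU}\sum_{t=1}^T f_t(x_t^v).
\end{equation}

\paragraph{Background}
Agarwal et al.\ \cite{Agarwal} introduced this setting with linear feedback as the benchmark. Hebbar and Langbort proposed (\ref{eq:regret}) and obtained $O(\sqrt T)$ regret by gradient descent on a target steady state. Their algorithm never reads the state. Apart from the choice of step size, it uses the plant only through the \emph{steady-state gain}
\[G\triangleq(I-A)^{-1}B.\]
They leave incomplete knowledge of the dynamics as an open direction, and the sequel \cite{HHAL} also assumes a known plant.

Treating a gain error of size $\eps$ as a bias in the gradients gives regret $O(\sqrt T+\eps T)$. Estimating the gain first then gives $\tilde O(T^{2/3})$. We show that both bounds can be far from optimal. The relevant quantity is the \emph{defect} $\Delta(\cG)$, which measures how far the set of pairs (gain, steady state) is from being convex. Under the assumptions of Section \ref{sec:setup}, we prove the following.
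\begin{itemize}
\item The minimax regret of gradient-only policies is $\Delta(\cG)T+o(T)$, and it is $\Theta(\sqrt T)$ if $\Delta(\cG)=0$ (Theorem \ref{thm:exact}).
\item On the unit disk, an error $\eps$ around the gain $I$ has defect $\eps^2/2$. The algorithm of \cite{HL}, and every fixed function of the cumulative gradient, loses order $\eps$ per step (Propositions \ref{prop:modulus} and \ref{prop:plugin}).
\item Randomized policies that see the state can trade identification against the defect. This trade-off is optimal up to logarithms if at least as many state directions vanish at equilibrium as there are inputs (Theorem \ref{thm:random}). Every exponent in $[1/2,2/3]$ occurs as $\cU$ varies (Corollary \ref{cor:rates}).
\end{itemize}

\paragraph{Other Relevant Literature}
For unknown plants and feedback benchmarks, $\tilde O(T^{2/3})$ regret is known for convex costs \cite{HKS,SSH}. The rate $\tilde O(\sqrt T)$ is known for stochastic disturbances \cite{CCK}, and for smooth, strongly convex costs \cite{SSH,Sim}. The last two papers are the closest to ours, as they also establish a quadratic sensitivity to model error. There it comes from the curvature of the costs. Our costs may be linear, and the curvature comes from $\cU$. Our benchmark differs from theirs, and we make no claim about feedback benchmarks. Inexact gains are also studied in feedback optimization \cite{CSB}, with robust stability as the goal.

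We borrow several tools. Our algorithm applies Blackwell approachability \cite{Blackwell} through the reduction to online linear optimization of Abernethy et al.\ \cite{ABH}, with batching as in \cite{ADT}. Our lower bound for randomized policies uses the multi-scale random walk of Dekel et al.\ \cite{DDKP} and adapts their information bound. That a curved action set makes estimation error second order is known for stochastic linear bandits \cite{RT}, where acting greedily on the estimate suffices. With adversarial costs, running the algorithm of \cite{HL} on the estimate does not suffice. Our proof of this uses closed loops of gradients, in the spirit of the integrability condition of Hart and Mas-Colell \cite{HM}.

\paragraph{Roadmap}
Section \ref{sec:setup} states the problem and defines the defect. Section \ref{sec:alg} presents the algorithm and the bounds, first without identification and then with it. Section \ref{sec:compare} compares our method with that of \cite{HL}, and Section \ref{sec:examples} works out examples. Appendix \ref{app:sdp} discusses computation, and Appendix \ref{app:proofs} contains the complete proofs.

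\section{Problem Setup}\label{sec:setup}

Let $x_t\in\bR^N$, $u_t\in\bR^M$, $x_1=0$ and $T\ge2$. At time $t$ the learner sees $x_t$, picks $u_t$, and then receives $\delta_t\triangleq\nabla f_t(x_t)$. The plant, the costs and the disturbances are fixed before play starts and are hidden from the learner. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $G^+$ for the pseudoinverse.

\subsection{Assumptions}

The following hold throughout. The learner knows $T$ and all sets and constants named below.

\begin{assum}[Plant]\label{ass:plant}
For given $\kappa\ge1$ and $\gamma\in(0,1)$, we have $A=HJH^{-1}$ for some $H,J$ with $\|J\|\le1-\gamma$ and $\|H\|\|H^{-1}\|\le\kappa$. The gain $G$ lies in a compact set $\cG\subset\bR^{N\times M}$. Every matrix in $\cG$ has full column rank, with singular values in $[\sigma,\Gamma]$, where $\sigma>0$.
\end{assum}

\begin{assum}[Inputs and disturbances]
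The set $\cU$ is compact and convex, has nonempty interior, and lies in the unit ball. For a given $W>0$, we have $\|w_t\|\le W$.
\end{assum}

\begin{assum}[Costs]
Each $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le1$.
\end{assum}

The two unit bounds are normalizations. Our upper bounds use the gradient bound only at visited states, so they apply to the costs of \cite{HL} after multiplication by the constant $LD$ used there. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N,M,\cU,\kappa,\gamma,\sigma,\Gamma,W$ and may change from line to line. A tilde hides powers of $\log T$.

\subsection{Notion of Regret}

The minimax regret of a class of policies is the infimum, over the class, of the supremum of $\bE\,\cR_u(T)$ over all admissible plants, costs and disturbances. We denote it by
\begin{itemize}
\item $\Vg(T)$ for randomized policies that use only gradients,
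\item $\Vd(T)$ for deterministic policies that use states and gradients,
\item $V(T)$ for randomized policies that use both.
\end{itemize}
The algorithm of \cite{HL} belongs to all three classes.

Under the linear cost $\delta\tp x$, the steady-state suboptimality of an input $u\in\cU$ is
\[r_G(\delta,u)\triangleq\max_{v\in\cU}\delta\tp G(u-v).\]
It is nonnegative and affine in $u$.

\begin{defn}[Defect]
For a nonempty compact set $\cG$ of matrices,
\[\Delta(\cG)\triangleq\max_{\|\delta\|\le1}\ \min_{u\in\cU}\ \max_{G\in\cG}\ r_G(\delta,u).\]
\end{defn}

This is the loss in a static problem whose cost is linear and announced in advance. It also has a geometric meaning. The steady states of a plant with gain $G$ form the set $G\cU$. We collect these sets into
\[\cZ\triangleq\conv\{(G,Gv):G\in\cG,\ v\in\cU\}.\]

\begin{lem}\label{lem:dual}
$\Delta(\cG)=\max_{(G,z)\in\cZ}\dist(z,G\cU)$.
\end{lem}

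Thus the defect is the largest distance by which an average of steady states fails to be attainable under the correspondingly averaged gain.

\section{Learning Algorithm and Regret Bounds}\label{sec:alg}

\subsection{Learning without identification}

Algorithm \ref{alg} keeps a target state $z_j$ and a working gain $G_j$. The target moves down the gradient, as in \cite{HL}. The working gain is not an estimate of the true one: it moves towards gains under which the past inputs would have been costly. The projection $\Pi_\cZ$ uses the norm $(\|G\|_F^2+\|z\|^2)^{1/2}$.

\begin{algorithm}[H]
\caption{Online Control with an Uncertain Gain}\label{alg}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Gain set $\cG$, step size $\eta$, batch length $m$\\
\textit{Initialization:} any $(G_1,z_1)\in\cZ$
\FOR{$j=1,\dots,\lceil T/m\rceil$}
\STATE Pick $v_j\in\argmin_{u\in\cU}\|G_ju-z_j\|$\label{lin:input}
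\STATE Apply $v_j$ for $m$ steps, or until time $T$
\STATE Let $g_j$ be the sum of the gradients of these steps
\STATE $(G_{j+1},z_{j+1})=\Pi_\cZ(G_j+\eta g_jv_j\tp,\ z_j-\eta g_j)$\label{lin:update}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Suppose every matrix in $\conv\cG$ has smallest singular value at least $\bar\sigma>0$. With $m=1$ and $\eta=\bar\sigma\sqrt{(M+1)\gamma/(3\kappa T)}$, Algorithm \ref{alg} guarantees
\[\cR_u(T)\le\Delta(\cG)T+\frac{7\Gamma^2}{\bar\sigma}\sqrt{\frac{(M+1)\kappa T}{\gamma}}+\frac{2\kappa\Gamma}{\gamma}.\]
Without this hypothesis, $m=\lceil T^{1/3}\rceil$ and $\eta=\Gamma/\sqrt{mT}$ guarantee $\cR_u(T)\le\Delta(\cG)T+CT^{2/3}$.
\end{thm}

\begin{proof}(Sketch)
Up to a tracking error, the regret against $v$ is at most the sum over $j$ of
\[\underbrace{g_j\tp\big[(Gv_j-Gv)-(G_jv_j-z_j)\big]}_{(A)}+\underbrace{g_j\tp(G_jv_j-z_j)}_{(B)}.\]
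The terms $(A)$ add up to the regret of gradient ascent on $\cZ$ against the point $(G,Gv)$. Lemma \ref{lem:dual} bounds $(B)$ by $\Delta(\cG)$ per step. The tracking error is controlled by the total movement of the inputs. This is small because Line \ref{lin:input} is Lipschitz in $(G_j,z_j)$ in the first case, and because of batching in the second.
\end{proof}

The coefficient of $T$ cannot be improved.

\begin{thm}\label{thm:exact}
We have $\Vg(T)\ge(T-1)\Delta(\cG)$, and hence
\[\lim_{T\to\infty}\frac{\Vg(T)}{T}=\Delta(\cG).\]
If $\Delta(\cG)=0$, then $\Vg(T)=\Theta(\sqrt T)$, with constants depending on $\cG$. If $W\ge\diam\cG$, all of these statements also hold for $\Vd$.
\end{thm}

So changing costs, disturbances and unknown transients add nothing to the long-run price of the static problem. Moreover, under the condition on $W$, observing the state does not lower that price for a deterministic learner.

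\subsection{Learning with identification}

A randomized learner can probe the plant and narrow $\cG$ to a set of diameter $\eps$ in about $\eps^{-2}$ steps. Let $\Dl(\eps)$ be the supremum of $\Delta(\cG')$ over nonempty compact $\cG'\subseteq\cG$ with $\diam\cG'\le\eps$, and put
\[\Phi(T)\triangleq\sqrt T+\inf_{\eps>0}\big\{\eps^{-2}+T\Dl(\eps)\big\}.\]

\begin{thm}\label{thm:random}
For every $\cG$ and $\cU$,
\[c\sqrt T\le V(T)\le C\,\Phi(T)\log^2T.\]
If some $M$-dimensional subspace of $\bR^N$ is orthogonal to the range of every $G\in\cG$, then also
\[V(T)\ge c\,\Phi(T)/\log^3T.\]
\end{thm}

The extra hypothesis says that $M$ state coordinates are known to vanish at every equilibrium, as velocities do.

\begin{proof}(Sketch)
For the upper bound, we probe with random inputs and then run Algorithm \ref{alg} on the resulting confidence set. For the lower bound, Helly's theorem gives at most $M+1$ nearby gains for which no single input is good. We realize them by plants whose vanishing coordinates record $u_t-u_{t-1}$, so that a fixed convex cost charges the learner for moving. A multi-scale disturbance then ensures that the plants cannot be told apart without total movement of about $\eps^{-2}$.
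\end{proof}

\section{Connection to Hebbar and Langbort}\label{sec:compare}

If $\cG=\{G\}$, then $\cZ=\{G\}\times G\cU$, and Algorithm \ref{alg} with $m=1$ is the algorithm of \cite{HL}. To compare the two under model error, fix a nominal gain $G_0$ of full column rank and let
\[\cG_\eps\triangleq\{G_0(I+F):\|F\|\le\eps\}.\]
This describes miscalibration of the actuators and cross-talk between them.

\subsection{Sensitivity of the optimal policy}

Let $h(a)\triangleq\max_{u\in\cU}a\tp u$, and define its modulus of smoothness by
\[\omega(\eps)\triangleq\max_{\|a\|=1,\ \|b\|\le\eps}\frac{h(a+b)+h(a-b)}{2}-h(a).\]

\begin{prop}\label{prop:modulus}
For every $\eps>0$,
\[\sigma_{\min}(G_0)\,\omega(\eps)\le\Delta(\cG_\eps)\le2\|G_0\|\,\omega(\eps).\]
Now let $M\ge2$ and $\eps\le1$. If $\cU$ is the Euclidean unit ball, then $\Delta(\cG_\eps)=\|G_0\|\eps^2/2$. If $\cU$ is a scaled $\ell_p$ ball with $2\le p\le\infty$ and $1/p+1/q=1$, then $\omega(\eps)=\Theta(\eps^q)$.
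\end{prop}

\subsection{Sensitivity of the original algorithm}

One might expect a curved input set to benefit any reasonable algorithm in this way. It does not.

\begin{prop}\label{prop:plugin}
Let $N=M=2$, let $\cU$ be the unit disk, and let $\eps\in(0,1)$. Consider either of the policies
\begin{enumerate}
\item[(i)] $u_{t+1}=\Pi_\cU(u_t-\eta\delta_t)$, with any $\eta>0$ and $u_1\in\cU$;
\item[(ii)] $u_t=\phi(\delta_1+\dots+\delta_{t-1})$, with any $\phi:\bR^2\to\cU$.
\end{enumerate}
The parameters may depend on $T$ and $\eps$. There are linear costs and a plant with $A=0$, $w_t\equiv0$ and $\|B-I\|\le\eps$ on which $\cR_u(T)\ge c\,\eps T-C$, where $c$ and $C$ are absolute constants.
\end{prop}

Policy (i) is the algorithm of \cite{HL} for the nominal gain $I$. Class (ii) contains follow-the-regularized-leader on the linearized costs, with any fixed regularizer. On the same problem, for $\eps\le1/2$, Algorithm \ref{alg} has regret at most $\eps^2T/2+O(\sqrt T)$, uniformly in $\eps$. Hence the original algorithm needs $\eps=O(T^{-1/2})$ to keep its $O(\sqrt T)$ guarantee. Ours tolerates $\eps=O(T^{-1/4})$, and by Theorem \ref{thm:exact} no gradient-only policy tolerates more.

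\section{Examples}\label{sec:examples}

Large uncertainty can have zero defect. Let $\cU$ be a box, and let $\cG$ consist of the matrices $G_0D$ with $D$ diagonal and its diagonal entries in a compact subset of $(0,\infty)$. The signs of the entries of $DG_0\tp\delta$ do not depend on $D$, so one vertex of $\cU$ is optimal for all these gains. Thus $\Delta(\cG)=0$ and $\Vg(T)=\Theta(\sqrt T)$.

We next consider plants about which little more than a subspace is known.

\begin{cor}\label{cor:rates}
Let $M\ge2$ and $\sigma<\Gamma$, and let $\cS\subseteq\bR^N$ be a subspace. Let $\cG$ consist of all matrices with range contained in $\cS$ and $M$ singular values in $[\sigma,\Gamma]$.
\begin{enumerate}
\item[(a)] If $\dim\cS=M<N$, then for every $\cU$,
\[V(T)=\tilde\Theta\Big(\sqrt T+\inf_{\eps>0}\{\eps^{-2}+T\omega(\eps)\}\Big).\]
In particular, for a scaled $\ell_p$ ball with $2\le p\le\infty$,
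\[V(T)=\tilde\Theta\big(T^{(2p-2)/(3p-2)}\big),\]
where the exponent is $2/3$ for $p=\infty$.
\item[(b)] If $\dim\cS=M=N$, the upper bounds in (a) still hold, and $V(T)=\tilde\Theta(\sqrt T)$ for the Euclidean ball.
\item[(c)] If $\dim\cS>M$ and $N\ge M+2$, then $V(T)=\tilde\Theta(T^{2/3})$ for every $\cU$.
\end{enumerate}
\end{cor}

In case (a), the Euclidean ball, the $\ell_4$ ball and the cube have exponents $1/2$, $3/5$ and $2/3$, for the same plants, costs and disturbances. Case (c) shows that this benefit of curvature can disappear when the span of the steady states is itself uncertain.

\section{CONCLUSIONS AND FUTURE WORKS}

\paragraph{Conclusions}
The guarantee of \cite{HL} extends to a set of gains, under gradient feedback alone, exactly when that set has zero defect. Otherwise the defect is the optimal regret per step, and it is attained by updating a working gain alongside the target state. With randomized probing, the local defect gives the minimax regret up to logarithms for the plant classes covered by our lower bounds.

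\paragraph{Future Works}
Our lower bounds above $\sqrt T$ for $V(T)$ need a state direction that vanishes at equilibrium. We have not determined the rate for $N=M$ and general $\cU$. We also do not know whether the remainder $T^{2/3}$ in Theorem \ref{thm:upper} is ever necessary. Finally, projection onto $\cZ$ may be expensive in high dimension, and we give an efficient substitute only for the Euclidean ball and the sets $\cG_\eps$.

\appendices

\section{A semidefinite implementation for the ball}\label{app:sdp}

Let $\cU$ be the Euclidean unit ball and $\cG=\cG_\eps$ with $\eps<1$. Let $\cZ'$ be the set of pairs $(G,z)=(G_0(I+F),G_0(v+y))$ for which
\[\begin{bmatrix}\eps^2I&y&F\\ y\tp&1&v\tp\\ F\tp&v&I\end{bmatrix}\succeq0.\]
This set is compact and convex. The constraint implies $\|F\|\le\eps$, $\|y\|\le\eps$ and $\|v\|\le1$. By a Schur complement, it is equivalent to
\[\begin{bmatrix}\eps^2I-FF\tp&y-Fv\\ (y-Fv)\tp&1-\|v\|^2\end{bmatrix}\succeq0.\]
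Taking $y=Fv$ shows that $\cZ\subseteq\cZ'$. In general, $\|y-Fv\|\le\eps s$ with $s=\sqrt{1-\|v\|^2}$. The set $(I+F)\cU$ contains the ball around $(I+F)v$ of radius $(1-\eps)(1-\|v\|)\ge(1-\eps)s^2/2$. Hence, on $\cZ'$,
\[\frac{\dist(z,G\cU)}{\|G_0\|}\le\max_{s\ge0}\Big(\eps s-\frac{(1-\eps)s^2}{2}\Big)=\frac{\eps^2}{2(1-\eps)}.\]
The proof of Theorem \ref{thm:upper} therefore applies with $\cZ'$ in place of $\cZ$, with $\Gamma=(1+\eps)\|G_0\|$ and $\bar\sigma=(1-\eps)\sigma_{\min}(G_0)$. The coefficient of $T$ becomes $\|G_0\|\eps^2/(2-2\eps)$. Each projection is a convex quadratic program with one matrix inequality of order $2M+1$.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:dual}}

A linear function has the same maximum on a set and on its convex hull, so
\[\max_{G\in\cG}r_G(\delta,u)=\max_{(G,z)\in\cZ}\delta\tp(Gu-z).\]
The function $\delta\tp(Gu-z)$ is affine in each of $\delta$, $u$ and $(G,z)$, and all three range over compact convex sets. Two applications of the minimax theorem give
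\begin{align*}
\Delta(\cG)&=\max_{(G,z)\in\cZ}\ \max_{\|\delta\|\le1}\ \min_{u\in\cU}\delta\tp(Gu-z)\\
&=\max_{(G,z)\in\cZ}\ \min_{u\in\cU}\|Gu-z\|.\tag*{$\blacksquare$}
\end{align*}

\subsection{Proof of Theorem \ref{thm:upper}}

We start with two lemmas. The first is a version of the tracking argument of \cite{HL}.

\begin{lem}\label{lem:track}
For any inputs $u_1,\dots,u_T\in\cU$,
\begin{align*}
\cR_u(T)\le{}&\max_{v\in\cU}\sum_{t=1}^T\delta_t\tp G(u_t-v)\\
&+\frac{\kappa\Gamma}{\gamma}\Big(2+\sum_{t<T}\|u_{t+1}-u_t\|\Big).
\end{align*}
In particular, $\cR_u(T)\le CT$, whatever the disturbances.
\end{lem}
\begin{proof}
Fix $v$ and put $\xi_t=x_t-x_t^v-G(u_t-v)$. By convexity,
\[f_t(x_t)-f_t(x_t^v)\le\delta_t\tp G(u_t-v)+\|\xi_t\|.\]
Since $B=(I-A)G$, we have $\xi_{t+1}=A\xi_t+G(u_t-u_{t+1})$. Also $\|\xi_1\|\le2\Gamma$. Sum over $t$ and use $\sum_{k\ge0}\|A^k\|\le\kappa/\gamma$.
\end{proof}

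\begin{lem}\label{lem:lip}
Under the first hypothesis of Theorem \ref{thm:upper}, let $u$ and $u'$ be the inputs that Line \ref{lin:input} assigns to points $\theta=(G,z)$ and $\theta'=(G',z')$ of $\cZ$. Then $\|u-u'\|\le\sqrt{10}\,\Gamma\bar\sigma^{-2}\|\theta-\theta'\|$.
\end{lem}
\begin{proof}
Put $\varphi(v)=G\tp(Gv-z)$, and define $\varphi'$ from $\theta'$ in the same way. Optimality gives $\varphi(u)\tp(u-u')\le0\le\varphi'(u')\tp(u-u')$. Hence
\begin{align*}
\bar\sigma^2\|u-u'\|^2&\le(\varphi(u)-\varphi(u'))\tp(u-u')\\
&\le(\varphi'(u')-\varphi(u'))\tp(u-u').
\end{align*}
The vector $\varphi'(u')-\varphi(u')$ equals
\[(G'-G)\tp(G'u'-z')+G\tp\big((G'-G)u'-(z'-z)\big).\]
Since $\|G\|,\|z\|\le\Gamma$ on $\cZ$, its norm is at most $3\Gamma\|G'-G\|+\Gamma\|z'-z\|\le\sqrt{10}\,\Gamma\|\theta-\theta'\|$.
\end{proof}

We now bound the two sums in Lemma \ref{lem:track}, using nothing about the gradients except $\|\delta_t\|\le1$. Let $m_j\le m$ be the length of batch $j$, and let $\theta_j=(G_j,z_j)$. Let $\theta^*=(G,Gv)\in\cZ$, where $G$ is the true gain and $v\in\cU$. The linear function $L_j(G',z')=g_j\tp(G'v_j-z')$ has gradient $(g_jv_j\tp,-g_j)$, of norm at most $\sqrt2\,m_j$. Line \ref{lin:update} is a projected ascent step on $L_j$. As in \cite{Zink}, nonexpansiveness of the projection gives
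\[L_j(\theta^*)-L_j(\theta_j)\le\frac{\|\theta_j-\theta^*\|^2-\|\theta_{j+1}-\theta^*\|^2}{2\eta}+\eta m_j^2.\]
The squared diameter of $\cZ$ is at most $4(M+1)\Gamma^2$. By Lemma \ref{lem:dual},
$L_j(\theta_j)\le m_j\|G_jv_j-z_j\|\le m_j\Delta(\cG)$. Summing over $j$,
\begin{equation}\label{eq:static}
\sum_t\delta_t\tp G(u_t-v)\le\Delta(\cG)T+\frac{2(M+1)\Gamma^2}{\eta}+\eta mT.
\end{equation}

In the first case, $\|\theta_{j+1}-\theta_j\|\le\sqrt2\,\eta$, so Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:move}
\|u_{t+1}-u_t\|\le5\Gamma\eta/\bar\sigma^2.
\end{equation}
Since $\kappa\Gamma^2/(\gamma\bar\sigma^2)\ge1$, Lemma \ref{lem:track} yields
\[\cR_u(T)\le\Delta(\cG)T+\frac{2(M+1)\Gamma^2}{\eta}+\frac{6\eta T\kappa\Gamma^2}{\gamma\bar\sigma^2}+\frac{2\kappa\Gamma}{\gamma}.\]
Substituting $\eta$ and using $4\sqrt3<7$ proves the first claim.

In the second case, the total movement is at most $2T/m$. This and the last two terms of (\ref{eq:static}) are each at most $CT^{2/3}$.\hfill$\blacksquare$

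\subsection{Proof of Theorem \ref{thm:exact}}

Let $\delta$ attain the maximum in the definition of $\Delta(\cG)$. Take $f_t(x)=\delta\tp x$, $A=0$ and $B=G$. With $\bar u=\frac1{T-1}\sum_{t<T}u_t\in\cU$, for any disturbances,
\begin{equation}\label{eq:linear}
\cR_u(T)=(T-1)\,r_G(\delta,\bar u).
\end{equation}
For a gradient-only policy, $\bE\bar u$ does not depend on $G$. Some $G\in\cG$ has $r_G(\delta,\bE\bar u)\ge\Delta(\cG)$. As $r_G$ is affine in $u$, this proves the bound on $\Vg$.

For a deterministic policy, fix $G_0\in\cG$ and record its inputs $\{u_t\}$ on the plant $(0,G_0)$ without disturbances. Choose $G$ with $r_G(\delta,\bar u)\ge\Delta(\cG)$. The fixed sequence $w_t=(G_0-G)u_t$ is admissible if $W\ge\diam\cG$. With this sequence the plant $(0,G)$ produces the recorded states, by induction on $t$, and so the recorded inputs. Now (\ref{eq:linear}) proves the bound on $\Vd$. Both limits follow from Theorem \ref{thm:upper}.

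Suppose $\Delta(\cG)=0$. Let $\bar G=\sum_i\lambda_iG_i$ be a convex combination of matrices in $\cG$, with $\lambda_1>0$. By Lemma \ref{lem:dual}, $\bar G\cU\supseteq\sum_i\lambda_iG_i\cU$. The right side contains a translate of the $M$-dimensional set $\lambda_1G_1\cU$, so $\bar G$ has full column rank. By compactness, the first part of Theorem \ref{thm:upper} applies and gives regret $O(\sqrt T)$.

The matching lower bound is standard. Fix $G\in\cG$ and a unit vector $\delta$ in its range. Take $A=0$, $B=G$, $w_t=0$ and $f_t(x)=\zeta_t\delta\tp x$, with independent uniform signs $\zeta_t$. Every policy has expected cost zero. The interval $\delta\tp G\cU$ has length $l\ge c$, and the best fixed input has expected cost $-\frac l2\bE|\sum_{t=2}^T\zeta_t|$. By Khintchine's inequality,
\begin{equation}\label{eq:sqrt}
\min\{\Vg(T),\Vd(T)\}\ge V(T)\ge c\sqrt T.
\end{equation}
This argument holds for every $\cG$.\hfill$\blacksquare$

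\subsection{Proof of Theorem \ref{thm:random}: upper bound}

It suffices to show that, for each $\eps>0$,
\begin{equation}\label{eq:etc}
V(T)\le C\eps^{-2}\log^2T+T\Dl(\eps)+C\sqrt T.
\end{equation}
Regret is always at most $CT$, so we may assume that $T$ is large and $\eps\ge T^{-1/2}$. As $\Dl$ is nondecreasing, we may also assume $\eps\le\sigma/2$.

Choose $u^\circ$ and $\tau>0$ with $u^\circ+\tau\{\pm1\}^M\subseteq\cU$. Put $k=\lceil\gamma^{-1}\log T\rceil$ and $n=\lceil C_1\eps^{-2}\log T\rceil$, with $C_1$ fixed below. If $nk\ge T$, then (\ref{eq:etc}) is immediate. Otherwise, for $j=1,\dots,n$, hold the input $p_j=u^\circ+\tau\zeta_j$ for $k$ steps, where the $\zeta_j$ are independent and uniform on $\{\pm1\}^M$. Set
\[\hat G=\frac1{n\tau}\sum_{j=1}^nx_{jk+1}\zeta_j\tp.\]

Write $x_t=\bar x_t+x_t^d$ for the responses to the inputs and to the disturbances. Both have norm at most $C$, and $x_t^d$ is not random. We have
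\[x_{jk+1}=x^d_{jk+1}+Gp_j+A^k\big(\bar x_{(j-1)k+1}-Gp_j\big).\]
Since $\|A^k\|\le\kappa/T$, the last term changes $\hat G$ by at most $C/T\le\eps/4$. The matrices $\tau^{-1}(x^d_{jk+1}+Gp_j)\zeta_j\tp$ are independent, bounded by $C$, and have mean $G$. For a large enough constant $C_1$, Hoeffding's inequality applied to each entry gives $\|\hat G-G\|\le\eps/2$ with probability at least $1-1/T$.

Let $\cG'=\{G'\in\cG:\|G'-\hat G\|\le\eps/2\}$. If this set is empty, play arbitrarily. Otherwise $\diam\cG'\le\eps\le\sigma/2$, so all matrices in $\conv\cG'$ have smallest singular value at least $\sigma/2$. Run Algorithm \ref{alg} on $\cG'$ for the remaining time, with $m=1$ and the step size for $\bar\sigma=\sigma/2$.

Apply Lemma \ref{lem:track} to the whole input sequence. The probing phase contributes at most $Cnk$ to its two sums. If $G\in\cG'$, then by (\ref{eq:static}) and (\ref{eq:move}) the rest contributes at most $T\Dl(\eps)+C\sqrt T$. The event $G\notin\cG'$ adds at most $C$ in expectation. This proves (\ref{eq:etc}).\hfill$\blacksquare$

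\subsection{Proof of Theorem \ref{thm:random}: lower bounds}

The bound $c\sqrt T$ is (\ref{eq:sqrt}). The other rests on the following lemma, which we also use for Corollary \ref{cor:rates}.

\begin{lem}\label{lem:hide}
Let $G_1,\dots,G_k\in\cG$ with $k\le M+1$, and let $\|\delta\|\le1$, $\eps>0$ and $\beta\ge0$. Let $E\in\bR^{N\times M}$ have $\|E\|\le1$. Suppose that
\begin{enumerate}
\item[(a)] $E\tp G_i=0$ for all $i$;
\item[(b)] $\|(G_i-G_1)u\|\le\eps\|Eu\|$ for all $i$ and $u\in\bR^M$;
\item[(c)] $\max_ir_{G_i}(\delta,u)\ge\beta$ for all $u\in\cU$.
\end{enumerate}
Then $V(T)\ge c\min\{\eps^{-2}/\log^3T,\ \beta T\}-C$.
\end{lem}

\begin{proof}
Let $Q$ be the orthogonal projector onto the range of $E$. By (a), replacing $\delta$ with $(I-Q)\delta$ preserves (c), so assume $Q\delta=0$.

\emph{Plants and cost.} Put $\lambda=(1-\gamma)\sigma$ and
\[A_i=-\lambda EG_i^+,\qquad B_i=G_i+\lambda E.\]
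Then $\|A_i\|\le1-\gamma$ and $B_i=(I-A_i)G_i$, so Assumption \ref{ass:plant} holds. Also $A_iG_i=-\lambda E$ and $A_iE=0$. For all $i$ and $t$ we use the admissible cost
\[f(x)=\tfrac12\delta\tp x+\tfrac12\sqrt{\|Qx\|^2+T^{-2}}.\]

\emph{Disturbances.} We use the random walk of \cite{DDKP}. Let $\pi(t)$ be $t$ with its lowest nonzero binary digit set to zero. Put $\ell=\lfloor\log_2T\rfloor+1$ and $s=W/(4\ell\sqrt N)$. With independent standard Gaussian vectors $\xi_t$ in $\ker Q$, define $\psi_0=0$ and
\[\psi_t=\psi_{\pi(t)}+s\xi_t,\qquad w_t=\psi_t-A_i\psi_{t-1}.\]
For $t\le T$, the vector $\psi_t$ is a sum of at most $\ell$ increments. A Gaussian tail bound for each coordinate gives
\[\bP(\|\psi_t\|>W/2)\le2Ne^{-W^2/(8N\ell s^2)}\le2N/T^2.\]
So the disturbances are admissible with probability at least $1-2N/T$. We also note that each integer lies in at most $\ell$ of the intervals $(\pi(t),t]$ with $t\le T$. Indeed, there are at most $\ell$ possible lengths, and intervals of equal length are disjoint.

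\emph{Regret.} Set $u_0=0$ and $y_t=G_iu_t+\psi_t\in\ker Q$. By induction, for $t\ge1$,
\begin{equation}\label{eq:state}
x_{t+1}=y_t+\lambda E(u_t-u_{t-1}).
\end{equation}
Let $\Lambda=\sum_{t=1}^{T-1}\|E(u_t-u_{t-1})\|$, and let $\bar u$ be as in (\ref{eq:linear}). Compare with a fixed input $v$ that minimizes $\delta\tp G_iv$. The terms $\delta\tp\psi_t$ cancel. The square-root terms of the comparator at times $2,\dots,T$ total at most $(\lambda+1)/2$. Hence
\begin{equation}\label{eq:lowreg}
\cR_u(T)\ge\frac{T-1}2\,r_{G_i}(\delta,\bar u)+\frac\lambda2\Lambda-\frac{\lambda+1}2.
\end{equation}

Fix a policy with worst-case expected regret $R$, so that $R\ge0$ by (\ref{eq:sqrt}). Let it play a fixed point of $\cU$ on any history where it is undefined. Let $\bP_i$ be the joint law of its random seed and $y_1,\dots,y_{T-1}$ on plant $i$. The disturbances are independent of the seed, and $\cR_u(T)\le CT$ even when they are inadmissible. Therefore $\bE_i\cR_u(T)\le R+C$.

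\emph{Information.} By (\ref{eq:state}), the seed and $y_1,\dots,y_{t-1}$ determine $u_1,\dots,u_t$ through a map that does not depend on $i$. Given these variables, $y_t$ is Gaussian on $\ker Q$, with mean $y_{\pi(t)}+G_i(u_t-u_{\pi(t)})$ and covariance $s^2I$. The chain rule for relative entropy gives
\begin{align*}
\mathrm{KL}(\bP_1\|\bP_i)&=\frac1{2s^2}\bE_1\sum_{t<T}\|(G_i-G_1)(u_t-u_{\pi(t)})\|^2\\
&\le\frac{\eps^2}{s^2}\bE_1\sum_{t<T}\|E(u_t-u_{\pi(t)})\|\\
&\le\frac{\eps^2\ell}{s^2}\,\bE_1\Lambda.
\end{align*}
The first inequality uses (b) and $\|E(u_t-u_{\pi(t)})\|\le2$. The second uses the triangle inequality on each interval $(\pi(t),t]$.

If $\bE_1\Lambda\ge s^2/(2k^2\eps^2\ell)$, then (\ref{eq:lowreg}) on plant $1$ gives $R\ge c\eps^{-2}/\log^3T-C$. Otherwise, by Pinsker's inequality, every $\bP_i$ is within total variation distance $1/(2k)$ of $\bP_1$. By (c), there is an $i$ for which the event $\{r_{G_i}(\delta,\bar u)\ge\beta\}$ has $\bP_1$-probability at least $1/k$. Its $\bP_i$-probability is then at least $1/(2k)$, and (\ref{eq:lowreg}) on plant $i$ gives $R\ge(T-1)\beta/(4k)-C$.
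\end{proof}

To prove the theorem, fix $\eps$ with $\Dl(\eps)>0$ and put $\beta=\Dl(\eps)/2$. Choose $\cG'\subseteq\cG$ of diameter at most $\eps$, and $\|\delta\|\le1$, with $\min_u\max_{G\in\cG'}r_G(\delta,u)>\beta$. The compact convex sets
\[\{u\in\cU:r_G(\delta,u)\le\beta\},\qquad G\in\cG',\]
have empty intersection. By Helly's theorem, so do some $k\le M+1$ of them, which gives (c). Let the columns of $E$ be an orthonormal basis of the subspace in the hypothesis. Then (a) and (b) hold, and
\begin{equation}\label{eq:min}
V(T)\ge\frac{c}{\log^3T}\min\{\eps^{-2},T\Dl(\eps)\}-C.
\end{equation}
This is also true when $\Dl(\eps)=0$.

Let $\Psi$ be the infimum in the definition of $\Phi$. If $\Psi>0$, choose $\eps^{-2}=\Psi/2$. Then $T\Dl(\eps)\ge\Psi/2$, so $V(T)\ge c\Psi/\log^3T-C$. The bound (\ref{eq:sqrt}) absorbs the constant, supplies the term $\sqrt T$, and covers the case $\Psi=0$.\hfill$\blacksquare$

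\subsection{Proof of Proposition \ref{prop:modulus}}

Put $a=-G_0\tp\delta$. For $G=G_0(I+F)$ and $b=F\tp a$,
\[r_G(\delta,u)=h(a+b)-(a+b)\tp u.\]
As $F$ varies, $b$ ranges over the ball of radius $\eps\|a\|$. Let $d(a)$ be the minimum over $u$ of the maximum over these $b$. The function $d$ is positively homogeneous. The defect is its maximum over an ellipsoid that contains the ball of radius $\sigma_{\min}(G_0)$ and has largest semi-axis $\|G_0\|$.

Let $\|a\|=1$. The average of the values at $b$ and $-b$ is
\[\tfrac12\big(h(a+b)+h(a-b)\big)-a\tp u.\]
Since $a\tp u\le h(a)$, we get $\max_{\|a\|=1}d(a)\ge\omega(\eps)$. If $u$ attains $h(a)$, the average is at most $\omega(\eps)$. Both values are nonnegative, so $d(a)\le2\omega(\eps)$. This proves the first claim.

For the Euclidean ball, write $g=a+b$. The input $u=a$ gives
\[\|g\|-g\tp a\le\tfrac12(1+\|g\|^2)-g\tp a=\tfrac12\|b\|^2\le\eps^2/2.\]
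Conversely, take two unit vectors $g_\pm$ at distance $\eps$ from $a$, placed symmetrically about it. Their mean is $(1-\eps^2/2)a$, so the average of $1-g_\pm\tp u$ is at least $\eps^2/2$ for every $u\in\cU$. Hence $d(a)=\eps^2/2$ for all unit $a$.

For an $\ell_p$ ball, $h$ is a multiple of $\|\cdot\|_q$ with $q\in[1,2]$. For real $x$ and $y$, concavity and subadditivity of $t\mapsto t^{q/2}$ give
\[\tfrac12(|x+y|^q+|x-y|^q)\le(x^2+y^2)^{q/2}\le|x|^q+|y|^q.\]
Summing over coordinates and using the power mean inequality,
\[\tfrac12(\|a+b\|_q+\|a-b\|_q)\le(\|a\|_q^q+\|b\|_q^q)^{1/q}.\]
Since $\|a\|_q\ge\|a\|=1$, the right side is at most $\|a\|_q+\|b\|_q^q$, so $\omega(\eps)\le C\eps^q$. With standard basis vectors, the choice $a=e_1$, $b=\eps e_2$ gives a multiple of $(1+\eps^q)^{1/q}-1\ge c\eps^q$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:plugin}}

We may assume that $T$ is large. Let $n=\lfloor T/2\rfloor$. Use the zero cost at odd times and the cost $g_j\tp x$ at time $2j$, with $\|g_j\|\le1$. For both policies $u_{2j}=u_{2j-1}$. Call this input $v_j$, so that $x_{2j}=Bv_j$. The regret is $\sum_jg_j\tp Bv_j+\|B\tp\sum_jg_j\|$, and the inputs do not depend on $B$. Define
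\[\alpha=\sum_jg_j\tp v_j,\qquad\beta=\sum_j(e_2\tp g_j)(e_1\tp v_j).\]
Let $R$ be the supremum of the regret over such costs and over $B\in\{I,\ I\pm\eps e_2e_1\tp\}$. Every sequence of at most $n$ gradients, padded with zeros, satisfies
\begin{equation}\label{eq:two}
\alpha+\Big\|\sum_jg_j\Big\|\le R,\qquad\alpha+\eps|\beta|\le R.
\end{equation}
It suffices to show $R\ge c\eps n-C$.

\emph{Policy (i).} Here $v_{j+1}=\Pi_\cU(v_j-\eta g_j)$. There are three cases.

If $\eta\le4/n$, repeat a unit vector $g$ with $g\tp v_1\ge0$ for $k=\lfloor n/16\rfloor$ steps. Then $g\tp v_j\ge-1/4$ throughout, and $R\ge3k/4$.

If $\eta\ge1/2$, take unit vectors $g_j$ with $g_j\tp v_j=\|v_j\|$. Then $\|v_j\|+\|v_{j+1}\|\ge\min\{1,\eta\}\ge1/2$, so $R\ge\lfloor n/2\rfloor/2$.

Otherwise, first bring $v_j$ to the origin in at most $n/4+1$ steps, with each $g_j$ a nonnegative multiple of $v_j$. Since $\eps<1$, these steps contribute nonnegatively to $\alpha+\eps\beta$. Put $k=\lfloor1/(2\eta)\rfloor$, so that $k\eta\in[1/4,1/2]$. Repeat the loop made of $k$ steps each of $-e_1$, $e_2$, $e_1$ and $-e_2$. The input travels around a square inside the disk, so the projection is inactive and
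\[2\eta\,g_j\tp v_j=\|v_j\|^2-\|v_{j+1}\|^2+\eta^2.\]
Each loop therefore adds a nonnegative amount to $\alpha$. It adds $k\cdot k\eta\ge k/4$ to $\beta$. A loop has length $4k\le n/2$, so complete loops cover at least $n/4-1$ steps. Stopping after the last one gives $R\ge\eps(n/4-1)/16$.

\emph{Policy (ii).} Let $k=\lfloor n/3\rfloor$ and $a_\pm=(\pm\frac12,\frac{\sqrt3}2)$. Repeating $a_\pm$ for $k$ steps, (\ref{eq:two}) gives $\sum_{i=0}^{k-1}(1+a_\pm\tp\phi(ia_\pm))\le R$. For $v\in\cU$ we have $\|v+a_\pm\|^2\le2(1+a_\pm\tp v)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:ray}
\sum_{i=0}^{k-1}\|\phi(ia_\pm)+a_\pm\|\le\sqrt{2kR}.
\end{equation}
Now move the cumulative gradient in unit steps around the equilateral triangle with vertices $0$, $ka_+$, $ka_-$. The horizontal side contributes nothing to $\beta$, so
\[\beta=\frac{\sqrt3}2\Big(\sum_{i=0}^{k-1}e_1\tp\phi(ia_+)-\sum_{i=1}^ke_1\tp\phi(ia_-)\Big).\]
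By (\ref{eq:ray}), $|\beta|\ge\frac{\sqrt3}2(k-2\sqrt{2kR}-2)$. The same bound holds for the opposite orientation. When the values of $\alpha$ for the two orientations are added, each side telescopes to a number that is at least $-2$. So $\alpha\ge-3$ for one orientation. Either $R\ge k/32$, or $2\sqrt{2kR}\le k/2$ and (\ref{eq:two}) gives $R\ge\eps k/3-5$.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:rates}}

\emph{Upper bounds.} Let $\cG'\subseteq\cG$ have diameter at most $\eps$, and fix $G_0\in\cG'$. Playing an optimal input for $G_0$ shows that $\Delta(\cG')\le2\eps$. With Theorem \ref{thm:random}, this gives the upper bound in (c).

If $\dim\cS=M$, every $G\in\cG'$ equals $G_0(I+F)$ with $F=G_0^+(G-G_0)$ and $\|F\|\le\eps/\sigma$. Proposition \ref{prop:modulus} gives $\Dl(\eps)\le2\Gamma\omega(\eps/\sigma)$. Rescaling $\eps$ in Theorem \ref{thm:random} gives the upper bounds in (a) and (b).

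\emph{Lower bounds.} The lower bound in (b) is (\ref{eq:sqrt}). For the others, take $G_0\in\cG$ with all singular values equal to $s_0=(\sigma+\Gamma)/2$. There is a constant $\eps_0>0$ such that the gains $G_\pm$ below lie in $\cG$ for $\eps\le\eps_0$.

For (a), suppose $\omega(\eps)>0$ and let $a,b$ attain it. Choose a unit vector $\nu\perp\cS$, and set
\[G_\pm=G_0(I\pm ab\tp),\quad\delta=-\frac{G_0a}{s_0},\quad E=\frac{\nu b\tp}{\|b\|}.\]
Then $-G_\pm\tp\delta=s_0(a\pm b)$. Averaging over the two signs gives $\max_\pm r_{G_\pm}(\delta,u)\ge s_0\omega(\eps)$ on $\cU$. Also $E\tp G_\pm=0$ and $\|(G_+-G_-)u\|\le2s_0\eps\|Eu\|$. Lemma \ref{lem:hide} gives (\ref{eq:min}) with $\omega$ in place of $\Dl$. That inequality is trivial if $\omega(\eps)=0$, and it holds for $\eps>\eps_0$ after enlarging $C$. The argument following (\ref{eq:min}) gives the general bound in (a).

For $\ell_p$ balls, Proposition \ref{prop:modulus} and the monotonicity of $\omega$ show that the infimum has order $T^{2/(2+q)}$. Finally, $2/(2+q)=(2p-2)/(3p-2)\ge1/2$.

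For (c), choose a unit vector $\delta\in\cS$ orthogonal to the range of $G_0$. As $N\ge M+2$, there is a unit vector $\nu$ orthogonal to both $\delta$ and that range. Set $G_\pm=G_0\pm\eps\delta e_1\tp$ and $E=\nu e_1\tp$. Then $r_{G_+}(\delta,u)+r_{G_-}(\delta,u)$ equals $\eps$ times the width of $\cU$ in direction $e_1$. Also $E\tp G_\pm=0$ and $\|(G_+-G_-)u\|=2\eps\|Eu\|$. For large $T$, Lemma \ref{lem:hide} with $\eps=T^{-1/3}$ gives $V(T)\ge cT^{2/3}/\log^3T-C$.\hfill$\blacksquare$

\end{document}
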